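\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\LE}{\mathrm{LE}}

\title{Sublinear Reassignment Chains\\in Smoothed Online House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online house allocation, $m$ houses arrive one at a time, and keeping the allocation envy-freeable can force a single arrival to move a linear number of the $n$ agents. We study this problem when base utilities in $[0,1]$ are perturbed by independent noise of scale $\sigma$. For Gumbel noise of fixed scale, we determine the necessary recourse on \emph{every} base input chosen non-adaptively. The welfare-maximizing algorithm has expected chain length $O(\sqrt n)$ in each round, and any algorithm with chains of length $o(\sqrt n)$ fails to remain envy-freeable with probability tending to one. The hidden constants are exponential in $1/\sigma$. When the base houses are drawn i.i.d.\ from an arbitrary distribution, we obtain a polynomial dependence on $1/\sigma$. For a class of noise that includes the Gumbel, logistic and Laplace laws, with probability $0.99$ every chain in the entire run has length $n^{2/3}\sigma^{-1/3}\,\mathrm{polylog}(m/\sigma)$. The proof rests on a third-moment inequality for loop-erased random walk on arbitrary networks. Finally, for the same class of noise and every non-adaptive base input, each agent moves only $O(\sigma^{-1}\log m)$ times in expectation.
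\end{abstract}

\section{Introduction}

When an apartment becomes vacant, the best use of it may be to move in a household that already has a home. That household's old apartment then passes to a second household, and so on. A housing authority that wants to keep its allocation fair and efficient needs to know how far such a sequence of moves will travel.

Teh, Cohen, Celine, Yu, and Wooldridge~\cite{teh} formalized this question as \emph{online house allocation}. There are $n$ agents, houses arrive sequentially, and each arrival may trigger one \emph{chain} of reassignments. The allocation must be \emph{envy-freeable}, meaning that some subsidies make it envy-free. They showed that maintaining a maximum-welfare allocation achieves this with chains of length at most $n$. They also showed that, against an adaptive adversary, every deterministic algorithm needs chains of length at least $\lceil n/2\rceil+1$. In the worst case, one vacancy moves half of the population.

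These lower bounds use utilities that follow an exact one-dimensional pattern. Randomizing the arrivals does not remove the difficulty. If agent $i$ values a house of quality $q$ at $iq/n$ and the qualities are i.i.d.\ uniform, then the $n$th chain of the maximum-welfare algorithm has length uniform on $\{1,\dots,n\}$. However, standard models of housing demand add an idiosyncratic term to each household's value for each house, most often with a Gumbel distribution~\cite{mcfadden}. In this paper, we ask whether linear chains survive such a term. This is the viewpoint of smoothed analysis~\cite{st}.

\subsection{Our Contributions}

Each utility is a base value in $[0,1]$ plus independent noise of scale $\sigma$. All upper bounds concern the maximum-welfare algorithm of~\cite{teh}, unchanged. Envy-freeability and welfare maximization therefore hold exactly for the realized utilities.

\paragraph{A square-root law on every input.}
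Suppose that the noise is Gumbel and the base input is fixed in advance. In every round, the expected chain length is $O(e^{2/\sigma}\sqrt n)$, with sub-Gaussian tails (Theorem~\ref{thm:upper}). On the same input, any algorithm with chains of length at most $k$ is envy-freeable after round $n$ with probability $O(e^{9/\sigma}k/\sqrt n)$ (Theorem~\ref{thm:lower}). This holds even for randomized algorithms that know the base input. For fixed $\sigma$, the chain length needed over the entire run is thus $\sqrt n$ up to a factor $O(\sqrt{\log m})$, whatever the base input.

\paragraph{Sublinear chains under polynomially small noise.}
The previous upper bound is uninformative once $\sigma$ falls below about $1/\log n$. Our most technical result covers much smaller noise. Suppose that the base houses are i.i.d.\ from any distribution on $[0,1]^n$, with arbitrary heterogeneity and correlation across agents. For every \emph{$\sigma$-smooth} noise (Definition~\ref{def:smooth}), with probability $0.99$ the longest chain of the run has length
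\[
O\bigl(n^{2/3}\sigma^{-1/3}\log^{7/3}(nm/\sigma)\bigr)
\]
(Theorem~\ref{thm:iid}). For polynomially many houses, this is sublinear already when $\sigma=n^{-1+\varepsilon}$. We do not know whether the exponent $2/3$ is optimal; it cannot be smaller than $1/2$.

\paragraph{The length of loop-erased random walk.}
Reassignment chains are distributed as loop-erased random walks on a network that depends on the market prices. We have no control over the geometry of this network. We therefore prove a bound for all networks: up to logarithmic factors, the third moment of the length of the loop-erased walk is at most the sum of the hitting times (Theorem~\ref{thm:cube}). In a market, hitting times are rates of price increase, and prices cannot rise far.

\paragraph{Moves per agent.}
Teh et al.\ ask about the total number of reassignments and the number of moves of an individual agent. Without noise, their algorithm can move every agent in every round after the $n$th. With $\sigma$-smooth noise and any non-adaptive base input, each agent moves $O(\sigma^{-1}\log m)$ times in expectation (Theorem~\ref{thm:moves}).

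\subsection{Related Work}

\paragraph{House allocation and recourse.}
Envy-freeability is due to Halpern and Shah~\cite{hs}, and Choo et al.~\cite{choo} studied it for house allocation. Gan et al.~\cite{gan} considered envy-free house allocation under random preferences, and Bai et al.~\cite{bai} studied fair division under smoothed utilities. Both works concern the existence of fair allocations offline. Bernstein et al.~\cite{bhr} bound the amortized recourse of unweighted online matching. We are not aware of an earlier sublinear bound on individual chains for exact maximum-weight matching under smoothed weights.

\paragraph{Random assignment.}
Lemmas~\ref{lem:forest}, \ref{lem:density} and~\ref{lem:fluid} are tools, and they have close antecedents. The prices we use are the marginal contributions of Leonard~\cite{leonard}. Caracciolo, Sicuro, and Sportiello~\cite{css} show that the optimal assignments obtained by deleting one agent form a spanning tree. They conjecture a uniform spanning tree limit in Euclidean models, and numerical evidence for loop-erased behavior appears in~\cite{dimer}. Mordant~\cite{mordant} uses a change of variables along this tree to prove a central limit theorem for i.i.d.\ uniform costs. Xu~\cite{xu} expresses the expected cost of matching i.i.d.\ points to fixed targets through Dirichlet masses; Lemma~\ref{lem:fluid} is a Poisson counterpart for prices. We prove the versions that we need.

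\paragraph{Loop-erased random walk.}
Lawler~\cite{lawler88} bounded the growth exponent of loop-erased walk by $4/3$ on $\mathbb Z^2$ and by $5/3$ on $\mathbb Z^3$. Theorem~\ref{thm:cube} adapts his idea of combining escape probabilities with H\"older's inequality to arbitrary networks and to the third moment. Capacity estimates of a related kind are used under high-dimensionality assumptions in~\cite{hutchcroft,mns}. The proof of Theorem~\ref{thm:upper} uses the link between random trees and the birthday problem~\cite{cp}. The proof of Theorem~\ref{thm:moves} follows the stability analysis of perturbed-leader algorithms~\cite{kv}.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the set of agents, where $n\ge2$. Houses $h_1,\dots,h_m$ arrive in this order, where $m\ge n$, and $H^t=\{h_1,\dots,h_t\}$. Agent $i$'s utility $u_i(h)$ is revealed when $h$ arrives. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants.

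\subsection{Recourse}

In each round, an algorithm either rejects the new house or performs a \emph{chain update}. The new house goes to some agent, her old house goes to a second agent, and so on, until an unassigned agent receives a house or a house is permanently discarded. The \emph{length} of the chain is the number of agents involved. An algorithm is \emph{$k$-flexible} if its chains have length at most $k$, and \emph{valid} if it assigns $\min\{t,n\}$ houses after every round $t$.

A complete allocation is envy-freeable if and only if it maximizes welfare among the permutations of its houses~\cite{hs}. The \emph{maximum-welfare algorithm} is Algorithm~1 of~\cite{teh}. After round $t$, it holds a maximum-welfare allocation of $\min\{t,n\}$ houses from $H^t$, and each of its updates is a rejection or a single chain~\cite[Theorem~3.2 and its proof]{teh}. We write $\ell_t$ for the length of its chain in round $t$, with $\ell_t=0$ for a rejection.

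\subsection{Smoothed Utilities}

Utilities have the form $u_i(h)=v_{ih}+\xi_{ih}$, where $v_{ih}\in[0,1]$. The noise terms $\xi_{ih}$ are i.i.d., independent of $v$, and have density $f$ and distribution function $F$. Noise may make a utility negative. This is immaterial, since adding a constant to all utilities changes neither envy nor the algorithm.

\begin{definition}[Smooth noise]\label{def:smooth}
For $0<\sigma\le1$, the noise is \emph{$\sigma$-smooth} if $f$ is continuous and positive on $\R$, $f\le(1-F)/\sigma$, and $\Pr[|\xi|>x]\le2e^{-x}$ for all $x\ge0$.
\end{definition}

\emph{Gumbel noise of scale $\sigma$} has $F(x)=\exp(-e^{-x/\sigma})$. Gumbel, logistic and Laplace noise of scale $\sigma\le1$ are all $\sigma$-smooth.

\subsection{Loop-Erased Random Walk}

Let $S$ and $R$ be disjoint finite sets, and call the elements of $R$ \emph{roots}. A map $s:S\to S\cup R$ is \emph{acyclic} if iterating it from any vertex leads to $R$. We view it as a forest with arrows $i\to s(i)$. Let $P$ be a Markov chain on $S\cup R$ that is absorbed in $R$ almost surely. Its \emph{loop-erased walk} is obtained by deleting the cycles of a trajectory in the order in which they appear; we denote this operation by $\LE$. We use three standard facts~\cite{wilson,lawler91,lp}.

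\begin{enumerate}
\item[(F1)] If an acyclic map $s$ is drawn with probability proportional to $\prod_{i\in S}P(i,s(i))$, then the path from $x$ to $R$ is distributed as the loop-erased walk from $x$.
\item[(F2)] Given that the loop-erased walk begins with a path $\eta$ ending at $z\in S$, its next vertex is $j$ with probability proportional to $P(z,j)H(j)$. Here $H(j)$ is the probability that the chain started at $j$ reaches $R$ before $\eta$.
\item[(F3)] For weights $c_{ij}\ge0$, the sum of $\prod_{i\in S}c_{i\,s(i)}$ over acyclic maps is the determinant of the $S\times S$ matrix with diagonal entries $\sum_{j\in S\cup R,\,j\ne i}c_{ij}$ and off-diagonal entries $-c_{ij}$.
\end{enumerate}

\section{Prices and Reassignment Chains}\label{sec:prices}

In this section, we describe a forest that encodes the response to every possible next arrival. A \emph{market} consists of the agents, $t$ houses, and a set $\mathcal O$ of options. In a \emph{closed} market, $\mathcal O=N$ and $t<n$. In an \emph{open} market, $\mathcal O=N\cup\{0\}$, where option $0$ means discarding and has $u_0\equiv0$. An \emph{assignment} sends each house to an option, giving each agent at most one house. Given \emph{prices} $b\in\R^n_{\ge0}$, with $b_0=0$, the \emph{favorites} of a house $h$ are the maximizers of $u_j(h)-b_j$ over $j\in\mathcal O$.

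\begin{definition}[Chain forest]
A \emph{chain forest} consists of prices $b$, with $S=\{i:b_i>0\}$ and $R=\mathcal O\setminus S$, an injection $i\mapsto h(i)$ from $S$ to the houses, and an acyclic map $s:S\to\mathcal O$. The favorites of $h(i)$ must be exactly $i$ and $s(i)$, and every other house must have $0$ as its unique favorite.
\end{definition}

\begin{lemma}\label{lem:forest}
With probability one, a market has exactly one chain forest, and giving $h(i)$ to each $i\in S$ is its unique optimal assignment. If agent $x$ is deleted, the optimal assignment changes by passing $h(i)$ to $s(i)$ for each $i\in S$ on the path from $x$ to $R$. If a house with unique favorite $x$ is added, it goes to $x$ and the same houses are passed on.
\end{lemma}

The law of the chain forest has a product form. For a house $h$ and distinct $i,j\in N$, let
\begin{equation}\label{eq:w}
w^h_{ij}(b)=\int f(a+b_i-v_{ih})\,f(a+b_j-v_{jh})\prod_{l\in N\setminus\{i,j\}}F(a+b_l-v_{lh})\,da,
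\end{equation}
where $a$ ranges over $\R$ in a closed market and over $(0,\infty)$ in an open one. In an open market, also let
\[
w^h_{i0}(b)=f(b_i-v_{ih})\prod_{l\in N\setminus\{i\}}F(b_l-v_{lh}),
\qquad
p^h_0(b)=\prod_{l\in N}F(b_l-v_{lh}).
\]

\begin{lemma}\label{lem:density}
Fix the base utilities, a set $S$, an injection $h(\cdot)$ and an acyclic map $s$. In a closed market, assume $|S|=t$. On the event that the chain forest has these components, $b_S\in(0,\infty)^S$ has density
\[
\prod_{i\in S}w^{h(i)}_{i\,s(i)}(b)\prod_{g\notin h(S)}p^g_0(b).
\]
\end{lemma}

\section{Adversarial Houses}\label{sec:adv}

Throughout this section, the base utilities are arbitrary but are fixed before the noise is drawn.

\subsection{A Square-Root Upper Bound}

Under Gumbel noise, all arrows of the chain forest have comparable distributions. A path of much more than $\sqrt n$ arrows would then be likely to run into itself, which is impossible in a forest.

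\begin{theorem}\label{thm:upper}
Let the noise be Gumbel of scale $\sigma>0$, and let $\kappa=e^{1/\sigma}$. For all base utilities, every round $t$, and every integer $j\ge3$,
\[
\Pr\bigl[\ell_t\ge2\kappa^2(j+1)+1\bigr]\le2\exp\Bigl(-\frac{j(j-1)}{2n}\Bigr).
\]
Consequently, $\E[\ell_t]=O(\kappa^2\sqrt n)$, and for every $\delta\in(0,1)$, with probability at least $1-\delta$ all chains have length $O\bigl(\kappa^2\sqrt{n\log(m/\delta)}\bigr)$.
\end{theorem}

\subsection{Recourse Lower Bounds}

At round $n$, the envy-freeable allocation is unique. We show that it depends so strongly on the last house that no earlier allocation is close to it.

\begin{theorem}\label{thm:lower}
Let the noise be Gumbel of scale $\sigma>0$, and let $\kappa=e^{1/\sigma}$. For all base utilities and every $k\ge1$, any valid $k$-flexible algorithm holds an envy-freeable allocation after round $n$ with probability at most $14\kappa^9k/\sqrt n$. This holds even if the algorithm is randomized and knows the base utilities.
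\end{theorem}

If $v\equiv0$, the scale of the noise is irrelevant, so the bound holds with $\kappa=1$. Hence, for every $\sigma$, some input requires flexibility $\Omega(\sqrt n)$.

\subsection{Moves per Agent}

The next result bounds a different measure of recourse and allows any smooth noise. In the noiseless instance $u_i(h_t)=it/(nm)$, every agent moves in every round $t>n$.

\begin{theorem}\label{thm:moves}
For $\sigma$-smooth noise and all base utilities, the maximum-welfare algorithm changes the assignment of each agent $O(\sigma^{-1}\log m)$ times in expectation. Consequently, $\E\sum_t\ell_t=O(n\sigma^{-1}\log m)$.
\end{theorem}

This does not bound individual chains, since it allows many chains of length $n$. Excluding these for small $\sigma$ is the subject of the next section.

\section{Independent Houses with Small Noise}\label{sec:iid}

We now assume that the base vectors $(v_{ih})_{i\in N}$ are drawn independently from a common distribution on $[0,1]^n$.

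\begin{theorem}\label{thm:iid}
Let the base vectors be i.i.d.\ from any distribution on $[0,1]^n$, and let the noise be $\sigma$-smooth. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{t\le m}\ell_t\le C\Bigl(\frac{n^2}{\sigma\delta}\Bigr)^{1/3}\log^{7/3}\frac{nm}{\sigma\delta}.
\]
\end{theorem}

Gaussian noise of standard deviation $\sigma\le1$ is covered with a further logarithmic loss. Put $r=\sqrt{2\log(nm/\delta)}$, and replace the tail above $\sigma r$ by the exponential tail that has the same mass and keeps the density continuous. The result is $\sigma/(r+1)$-smooth, and it can be coupled to agree with the Gaussian in all $nm$ entries with probability at least $1-\delta$.

\subsection{Prices Pay for Hitting Times}

Add a constant $\Delta\ge0$ to all base utilities, and consider the open market on $H^t$. Let $w_{ij}(b)$ be the average of $w^h_{ij}(b)$ over the base distribution, and let $p_j(b)$ be the probability that a new house has favorite $j$. The conductances $w_{ij}=w_{ji}$ define a network on $N\cup\{0\}$.

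We will see that $\pi_i:=p_i/\sigma$ is at least $\sum_{j\ne i}w_{ij}$. Thus, $b$ defines a \emph{lazy walk}: from $i\in S$, it moves to $j\ne i$ with probability $w_{ij}/\pi_i$ and otherwise stays at $i$. Let $\tau_i$ be its expected time to reach $R$ from $i$.

For $c\in\R^n_{>0}$, let $\beta(c)$ minimize $\Phi(b)+c\cdot b$ over $b\ge0$, where $\Phi(b)=\E\max_{j\in\mathcal O}(u_j(h)-b_j)$.

\begin{lemma}\label{lem:fluid}
For every $t$, conditionally on $b$, the path from $x\in S$ in the chain forest is the loop erasure of the lazy walk. If $t$ is Poisson with mean $\lambda$, then $b$ is distributed as $\beta(\omega/\lambda)$, where $\omega_1,\dots,\omega_n$ are independent exponential variables of mean one.
\end{lemma}

As $\lambda$ grows, the price $\beta_i(\omega/\lambda)$ rises at rate $\sigma\tau_i/\lambda$. Since prices are bounded by utilities, hitting times are rarely large. Write $\E_t$ and $\Pr_t$ for the market with $t$ houses, and $p(S)=\sum_{i\in S}p_i$.

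\begin{lemma}\label{lem:budget}
For every $\varepsilon>0$,
\[
\sum_{t<m}\E_t\Bigl[p(S)\sum_{i\in S}\tau_i\Bigr]\le\frac{Cn^2(\Delta+\log m)}{\sigma},
\qquad
\sum_{t<m}{\Pr}_t\bigl[\exists\, i\in S:p_i<\varepsilon\bigr]\le4nm^2\varepsilon.
\]
\end{lemma}

\subsection{Hitting Times Bound Loop-Erased Length}

The last ingredient is independent of house allocation.

\begin{theorem}\label{thm:cube}
Consider symmetric conductances $w_{ij}\ge0$ on $S\cup R$ such that every vertex of $S$ is connected to $R$, and weights $\pi_i\ge\sum_{j\ne i}w_{ij}$ for $i\in S$. Let $\tau_i$ be the expected time for the associated lazy walk to reach $R$ from $i$. Let $D\ge2$ be an upper bound on $|S|$, on $\max_i\tau_i$, and on $\max_{i,j}\pi_i/\pi_j$. For every starting vertex, the number $Z$ of vertices of $S$ on the loop-erased walk satisfies
\[
\E[Z^3]\le C(\log D)^6\sum_{i\in S}\tau_i .
\]
\end{theorem}

Up to the logarithm, this is tight on a path, where $Z=|S|$ and $\sum_i\tau_i=\Theta(|S|^3)$. The exponent $3$ matters because the right-hand side is linear in the hitting times. We can therefore sum the inequality over all rounds using Lemma~\ref{lem:budget}, and Theorem~\ref{thm:iid} follows from Markov's inequality.

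\section{Conclusion and Future Work}

Linear reassignment chains do not survive idiosyncratic noise in the models studied here. Gumbel noise of fixed scale brings the necessary chain length to about $\sqrt n$ on every non-adaptive input. For polynomially many i.i.d.\ houses, even polynomially small noise makes all chains sublinear.

Two gaps remain. For i.i.d.\ houses and vanishing $\sigma$, the worst-case exponent of $n$ lies between $1/2$ and $2/3$, and we have not determined it. For adversarial houses, our bound on individual chains needs Gumbel noise and is exponential in $1/\sigma$. The walk is not reversible in that setting, so Theorem~\ref{thm:cube} does not apply. It would also be interesting to allow bounded noise or an adaptive adversary.

\appendix

\section{Omitted Proofs from Section~\ref{sec:prices}}

\subsection{Proof of Lemma~\ref{lem:forest}}

\begin{proof}
With probability one, the utilities satisfy no nontrivial linear relation with integer coefficients. Assume this. In particular, optimal assignments are unique. Let
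\[
\Psi(b)=\sum_h\max_{j\in\mathcal O}\bigl(u_j(h)-b_j\bigr)+\sum_{i\in N}b_i .
\]
For $b\ge0$, every assignment has welfare at most $\Psi(b)$. Equality holds exactly when every house goes to a favorite and every agent with a positive price receives a house. By linear programming duality, the optimal welfare is $\min_{b\ge0}\Psi(b)$.

\paragraph{Existence.}
In both kinds of market, $\Psi(b)-\max_ib_i$ is bounded below; for closed markets this uses $t<n$. Hence, the minimizers form a compact set. Choose one that maximizes $\sum_ib_i$. Let $S$ be the set of agents who receive a house in the optimal assignment, let $h(i)$ be their houses, and let $R=\mathcal O\setminus S$. Prices vanish on $R$.

Draw an arc $i\to j$ whenever $j\ne i$ is a favorite of $h(i)$. Suppose that the set $A\subseteq S$ of agents who cannot reach $R$ is nonempty. All favorites of the houses in $h(A)$ lie in $A$, and every other house has a favorite outside $A$. Slightly raising all prices in $A$ by the same amount therefore leaves $\Psi$ unchanged, a contradiction. So we may choose an acyclic map $s$ along the arcs, and
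\begin{equation}\label{eq:rec}
b_i=u_i(h(i))-u_{s(i)}(h(i))+b_{s(i)}\qquad(i\in S).
\end{equation}
Thus, $b_i$ is a signed sum of distinct utilities along the path from $i$. If $b_i$ were zero, or if some house had an additional favorite, we would obtain a nontrivial integer relation. Hence, we have a chain forest.

\paragraph{Updates and uniqueness.}
The assignment of any chain forest attains $\Psi(b)$, so it is optimal. After deleting $x$ or adding a house, the assignment described in the lemma again satisfies the equality conditions at the same prices, so it is optimal too. In particular, deleting $x$ lowers the optimal welfare by exactly $b_x$. This determines $b$, and hence the whole chain forest.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:density}}

\begin{proof}
Replace the variables $u_i(h(i))$, $i\in S$, by the variables $b_i$ defined through~\eqref{eq:rec}, and keep all other utilities. If $S$ is ordered by distance to $R$, this linear map is triangular with unit diagonal. For fixed $b$, the conditions defining a chain forest concern each house separately.

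If $s(i)\ne0$, put $a=u_{s(i)}(h(i))-b_{s(i)}$. Then $u_i(h(i))=a+b_i$, every other agent $l$ must have $u_l(h(i))<a+b_l$, and an open market also requires $a>0$. Integrating gives~\eqref{eq:w}. If $s(i)=0$, the same conditions with $a=0$ give $w^{h(i)}_{i0}$. Each remaining house $g$ contributes $p_0^g$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:adv}}

We first specialize Lemma~\ref{lem:density} to a closed market with Gumbel noise. Let
\[
q_{hj}=\frac{e^{(v_{jh}-b_j)/\sigma}}{\sum_le^{(v_{lh}-b_l)/\sigma}},
\qquad
\nu_j=\frac{e^{-b_j/\sigma}}{\sum_le^{-b_l/\sigma}} .
\]
Then $q_{hj}$ is the probability that a house with the base vector of $h$ and fresh noise has favorite $j$. Substituting $y=e^{-a/\sigma}$ in~\eqref{eq:w} gives $w^h_{ij}=q_{hi}q_{hj}/\sigma$. Conditionally on $b$ and $h(\cdot)$, the map $s$ is therefore drawn as in (F1) with $P(i,j)=q_{h(i)j}$. Since base utilities lie in $[0,1]$,
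\begin{equation}\label{eq:comp}
\nu_j/\kappa\le q_{hj}\le\kappa\nu_j\qquad\text{for all }h,j.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We reduce every round to a closed market and then use a birthday argument.

\paragraph{Reduction.}
For $t\le n$, apply Lemma~\ref{lem:forest} to the closed market on $H^{t-1}$. Then $\ell_t$ is one more than the number of arrows on the path from the favorite $x$ of $h_t$. Given $b$, this favorite is independent of the forest.

For $t>n$, exchange the roles of agents and houses. This gives a closed market in which the $n$ agents are assigned to the $t$ houses of $H^t$, and its optimum is the allocation after round $t$. The allocation after round $t-1$ is obtained by deleting $x=h_t$. So $\ell_t$ is the number of arrows on the path from $x$.

In both cases $|S|\le n$. Condition on $b$, $h(\cdot)$ and $x$. It suffices to bound the probability that the path from $x$ has at least $2\kappa^2(j+1)$ arrows.

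\paragraph{Coloring.}
Given $s$, color each arrow $i\to l$ red with probability $\nu_l/(\kappa P(i,l))$ and blue otherwise, independently. By~\eqref{eq:comp}, this probability lies in $[\kappa^{-2},1]$. If the path has at least $2\kappa^2(j+1)$ arrows, its expected number of red arrows is at least $2(j+1)\ge8$. By Chebyshev's inequality, it then has at least $j+1$ red arrows with probability at least $1/2$. It remains to show that
\begin{equation}\label{eq:red}
\Pr[\text{the path has at least $j+1$ red arrows}]\le e^{-j(j-1)/(2n)}.
\end{equation}

\paragraph{Counting red arrows.}
Condition on the blue arrows. Let $A_0$ be the set of vertices that reach $R$ along blue arrows, including $R$ itself. The other vertices form blue trees $A_1,\dots,A_J$ with $J\le n$, and each of these has one outgoing red arrow. The heads of the red arrows are independent samples from $\nu$, conditioned on acyclicity. By (F3), the unconditioned samples are acyclic with probability
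\[
\det\bigl(I-\one\,(\nu(A_l))_{l=1}^J\bigr)=1-\sum_{l\ge1}\nu(A_l)=\nu(A_0).
\]
Now prescribe that the first $j$ red arrows from $x$ enter given distinct trees $A_{l_1},\dots,A_{l_j}$, none of which contains $x$. This merges some of the trees and leaves $A_0$ unchanged, so the remaining samples are again acyclic with probability $\nu(A_0)$. The prescription therefore has conditional probability $\prod_r\nu(A_{l_r})$. By Maclaurin's inequality, the sum of these products over all prescriptions is at most $j!\binom nj n^{-j}\le e^{-j(j-1)/(2n)}$. This proves~\eqref{eq:red}.

The two consequences follow by summing the tail bound and by a union bound over the rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Consider the closed market on $H^{n-1}$. Its chain forest is a spanning tree $T$ on $N$ whose edges are labeled by the houses, rooted at the agent of lowest price. Regard $b$ as a vector modulo additive constants. By Lemma~\ref{lem:density}, the pair $(b,T)$ has density proportional to
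\begin{equation}\label{eq:tree}
\prod_{h=\{i,j\}\in T}q_{hi}q_{hj}.
\end{equation}
This expression does not involve the root. So, given $b$, we may orient $T$ toward any agent $y$ and let $h(i)$ be the edge leaving $i$. Given $b$ and $h(\cdot)$, the arrows are then drawn as in (F1), with $R=\{y\}$ and $P(i,j)=q_{h(i)j}$.

We use the following consequence of~\eqref{eq:comp}. Let $\eta$ be a set of agents with $y\notin\eta$, and start the chain $P$ at any $i\ne y$. Conditioning on the step at which it next enters $\eta\cup\{y\}$ shows that
\begin{equation}\label{eq:hit}
\kappa^{-2}\frac{\nu_y}{\nu(\eta)+\nu_y}\le\Pr[\text{it enters at }y]\le\kappa^2\frac{\nu_y}{\nu(\eta)+\nu_y}.
\end{equation}

\paragraph{Reduction to a tree distance.}
Run round $n$ twice from the same state of the algorithm, with independent noise for $h_n$. Let $x$ and $x'$ be the two favorites of $h_n$, and let $d$ be their distance in $T$. By Lemma~\ref{lem:forest}, the unique envy-freeable allocation in the first run gives $h_n$ to $x$ and gives every other agent her edge toward $x$. The same holds for $x'$ in the second run. The two allocations therefore differ on at least $d$ agents.

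If both runs succeed with at most $k$ changes, then $d\le2k$. The runs are conditionally independent given the past, so Jensen's inequality gives
\begin{equation}\label{eq:succ}
\Pr[\text{success}]^2\le\Pr[d\le2k].
\end{equation}

\paragraph{The distance is large if $\nu$ is spread out.}
Condition on $b$, $x$ and $x'$, with $x\ne x'$, and orient $T$ toward $y=x'$. Suppose that the path from $x$ begins with $\eta$, and multiply the weights in (F2) by $(\nu(\eta)+\nu_y)/\nu_y$. By~\eqref{eq:comp} and~\eqref{eq:hit}, the weight of $y$ is within a factor $\kappa$ of $\nu(\eta)+\nu_y$. The weight of each $z\notin\eta\cup\{y\}$ is within a factor $\kappa^3$ of $\nu_z$. The total weight is thus at least $\kappa^{-3}$.

Hence, the next vertex is $y$ with probability at most $\kappa^4(\nu(\eta)+\nu_y)$, and it is $z$ with probability at most $\kappa^6\nu_z$. Each new vertex adds at most $\kappa^6\|\nu\|_2^2$ to $\nu(\eta)$ in expectation. So the path ends within $j$ steps with probability at most $\kappa^4j\,(\nu_x+\nu_y+j\kappa^6\|\nu\|_2^2)$.

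Given $b$, both $x$ and $x'$ have law at most $\kappa\nu$. Averaging over them, and adding the probability that $x=x'$, gives
\begin{equation}\label{eq:dist}
\Pr[d\le j\mid b]\le(\kappa^2+2\kappa^5j+\kappa^{10}j^2)\|\nu\|_2^2\le4\kappa^{10}j^2\|\nu\|_2^2\qquad(j\ge1).
\end{equation}

\paragraph{The vector $\nu$ is spread out.}
Let $\mu_i=\sum_{h\in H^{n-1}}q_{hi}$. For fixed $T$, the density~\eqref{eq:tree} is smooth. It decays exponentially, because $q_{hi}q_{hj}\le\kappa e^{-|b_i-b_j|/\sigma}$ and $T$ is connected. Its logarithmic derivative in $b_i$ is $(2\mu_i-\deg_Ti)/\sigma$, while $\partial\nu_i/\partial b_i=-\nu_i(1-\nu_i)/\sigma$. Integrating by parts and summing over $i$ and $T$,
\begin{equation}\label{eq:ibp}
2\,\E\sum_i\nu_i\mu_i\le1+\E\sum_i\nu_i\deg_Ti .
\end{equation}

To bound the right-hand side, orient $T$ toward an agent $y$ minimizing $\nu_y$, and condition on $b$ and $h(\cdot)$. Fix $j\ne y$. Let $H(l)$ be the probability of reaching $y$ before $j$ from $l$, and put $g(i)=\sum_lP(i,l)H(l)$ for $i\ne y$. Then $H=g$ outside $\{j,y\}$, while $H(j)=0$ and $H(y)=1$. Let $g^+$ and $g^-$ be the largest and smallest values of $g$. By~\eqref{eq:hit} and $\nu_y\le\nu_j$, we have $g^+\le\kappa^4g^-$ and $\nu_y\le2\kappa^2\nu_jg^-$.

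Any two rows of $P$ both dominate $\nu/\kappa$. Compare the rows that attain $g^+$ and $g^-$, treating the columns $y$ and $j$ separately:
\[
g^+-g^-\le(1-1/\kappa)(g^+-g^-)+\kappa\nu_y+\kappa\nu_jg^+ .
\]
It follows that $g^+/g^-\le1+3\kappa^6\nu_j$. By (F2), for $i\ne y$,
\[
\Pr[s(j)=i]=P(j,i)H(i)/g(j)\le(1+3\kappa^6\nu_j)P(j,i).
\]
Thus, $\E[\nu_{s(j)}]\le\nu_y+\sum_iP(j,i)\nu_i+3\kappa^6\nu_j$. Since $\sum_i\nu_i\deg_Ti=\sum_{j\ne y}(\nu_j+\nu_{s(j)})$ and $\sum_{j\ne y}P(j,i)=\mu_i$, we obtain
\[
\E\sum_i\nu_i\deg_Ti\le2+3\kappa^6+\E\sum_i\nu_i\mu_i .
\]
Together with~\eqref{eq:ibp}, this gives $\E\sum_i\nu_i\mu_i\le6\kappa^6$. Since $\mu_i\ge(n-1)\nu_i/\kappa$, we conclude that $\E\|\nu\|_2^2\le12\kappa^7/n$.

\paragraph{Completing the proof.}
By~\eqref{eq:succ} and~\eqref{eq:dist}, $\Pr[\text{success}]^2\le192\kappa^{17}k^2/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moves}}

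\begin{proof}
Add $\Delta=\log(2nm^2)$ to all utilities. With probability at least $1-1/m$, they are now all positive, and the algorithm holds the optimal assignment of the open market in every round. The complementary event contributes at most one move in expectation. It therefore suffices to count the moves of a fixed agent $i$ in the open market.

Let $W(X)$ be the optimal welfare of the agents $N\setminus\{i\}$ on a set $X$ of houses. This function is monotone and submodular; see the proof of~\cite[Lemma~3.1]{teh}. Hence, $c_t(h)=W(H^t)-W(H^t\setminus\{h\})$ is nonnegative and nonincreasing in $t$. It does not depend on $u_i$. Put $c_t(h)=\infty$ before $h$ arrives, and let
\[
Y_t=\max\Bigl\{0,\ \max_h\bigl(u_i(h)-c_t(h)\bigr)\Bigr\}.
\]
Agent $i$ holds the house attaining this maximum when $Y_t>0$, and no house otherwise. Since $Y_t$ is nondecreasing, every move of $i$ gives her a house.

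Fix a house $h$, and condition on everything except $U=u_i(h)$. Let $Y'_t$ be the maximum above with $h$ omitted, and let $\theta_t=c_t(h)+Y'_t$. Then $Y_t=Y'_t+(U-\theta_t)^+$, and $i$ holds $h$ after round $t$ exactly when $U>\theta_t$. On this event, $Y'_t\ge Y'_{t-1}$ gives $Y_t-Y_{t-1}\ge\min\{U,\theta_{t-1}\}-\theta_t$. By $f\le(1-F)/\sigma$,
\[
\Pr[\theta_t<U\le\theta_{t-1}]
\le\frac1\sigma\,\E\bigl[(\min\{U,\theta_{t-1}\}-\theta_t)^+\bigr]
\le\frac1\sigma\,\E\bigl[(Y_t-Y_{t-1})\one\{U>\theta_t\}\bigr].
\]
The left-hand side is the probability that $i$ moves to $h$ in round $t$. Summing over $h$ and $t$, the expected number of moves is at most
\[
\E[Y_m]/\sigma\le\E\bigl[\max_hu_i(h)^+\bigr]/\sigma=O(\sigma^{-1}\log m).\qedhere
\]
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:iid}}

Since $f$ is continuous, positive and bounded, the functions $w_{ij}(b)$ are continuous and positive on $\R^n$. Differentiating under the integral sign gives $\partial p_j/\partial b_i=w_{ij}$ for $j\ne i$. Since the $p_j$ sum to one, $\partial p_i/\partial b_i=-\sum_{j\ne i}w_{ij}$. Moreover, $\partial\Phi/\partial b_i=-p_i$. The Hessian $L$ of $\Phi$ is thus the Laplacian of the network with row and column $0$ removed, and it is positive definite. We write $L_S$ for its principal submatrix on $S$.

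Let $G=\max_{j\ne i}(u_j(h)-b_j)+b_i-v_{ih}$, where $j$ ranges over options and $v$ includes the shift $\Delta$. Then $p_i=\E[1-F(G)]$, so
\[
\sum_{j\ne i}w_{ij}=\E f(G)\le p_i/\sigma=\pi_i .
\]
Thus, the lazy walk is well defined. First-step analysis gives $L_S\tau=\pi_S$.

Finally, $\beta(c)$ exists and is unique. It is the only $b\ge0$ such that $p_i(b)\le c_i$ for all $i\in N$, with equality whenever $b_i>0$.

\subsection{Proof of Lemma~\ref{lem:fluid}}

\begin{proof}
Average Lemma~\ref{lem:density} over the independent base vectors, and sum over the injections $h(\cdot)$. For $|S|\le t$, the pair $(b_S,s)$ has density
\[
\frac{t!}{(t-|S|)!}\,p_0(b)^{t-|S|}\prod_{i\in S}w_{i\,s(i)}(b).
\]
The first claim follows from (F1). Summing over $s$ using (F3), and over a Poisson number $t$, shows that $b_S$ has density
\begin{equation}\label{eq:poisson}
\lambda^{|S|}e^{-\lambda(1-p_0(b))}\det L_S(b).
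\end{equation}

On the other hand, $\beta(\omega/\lambda)$ equals a vector $b$ with support $S$ exactly when $\omega_i=\lambda p_i(b)$ for $i\in S$ and $\omega_j\ge\lambda p_j(b)$ for $j\in N\setminus S$. The map $b_S\mapsto\lambda p_S(b)$ is injective by strict convexity of $\Phi$, and its Jacobian has absolute value $\lambda^{|S|}\det L_S$. The density of $\omega_S$ and the probability of the remaining inequalities together contribute $\prod_{i\in N}e^{-\lambda p_i(b)}$. This is again~\eqref{eq:poisson}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:budget}}

\begin{proof}
For $t<m$, a Gamma variable with mean $t+1$ is at most $2m$ with probability at least $1/2$. Equivalently, $\int_0^{2m}e^{-\lambda}\lambda^t/t!\,d\lambda\ge1/2$. By Lemma~\ref{lem:fluid}, every nonnegative function $\psi$ of the prices satisfies
\begin{equation}\label{eq:depoisson}
\sum_{t<m}\E_t[\psi(b)]\le2\,\E\int_0^{2m}\psi\bigl(b(\lambda)\bigr)\,d\lambda,
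\qquad\text{where }b(\lambda)=\beta(\omega/\lambda).
\end{equation}
At the prices $b(\lambda)$, we have $p_i=\omega_i/\lambda$ for $i\in S$. The second claim follows from~\eqref{eq:depoisson} and $\Pr[\omega_i<\lambda\varepsilon]\le\lambda\varepsilon$.

For the first claim, fix $\omega$. We have $b(\lambda)=0$ for $\lambda\le\min_i\omega_i$. The function $b(\lambda)$ is locally Lipschitz, because it is locally bounded and $\Phi$ is strongly convex on bounded sets.

Consider a point $\lambda$ at which it is differentiable. For $j\notin S$, the coordinate $b_j$ is at its minimum, so $b_j'=0$. For $i\in S$, the equation $p_i(b(\lambda))=\omega_i/\lambda$ holds in a neighborhood. Differentiating it gives $L_Sb'_S=p_S/\lambda$, that is, $\lambda b_i'=\sigma\tau_i$. Since $p(S)\le\sum_j\omega_j/\lambda$,
\[
\int_0^{2m}p(S)\sum_{i\in S}\tau_i\,d\lambda\le\frac1\sigma\Bigl(\sum_j\omega_j\Bigr)\sum_ib_i(2m).
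\]
If $b_i(2m)>1+\Delta$, then $\omega_i/(2m)=p_i\le\Pr[u_i(h)>b_i]\le2e^{-(b_i-1-\Delta)}$. Hence, $b_i(2m)\le1+\Delta+\log^+(4m/\omega_i)$. Taking expectations and applying~\eqref{eq:depoisson} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

\begin{proof}
Let $X_0,X_1,\dots$ be the lazy walk, let $T$ be its absorption time, and let $\gamma$ be its loop erasure. For functions $\phi$ vanishing on $R$, let $\mathcal E(\phi)=\sum_{\{i,j\}}w_{ij}(\phi(i)-\phi(j))^2$. For $A\subseteq S$, let $\Capa(A)$ be the minimum of $\mathcal E(\phi)$ subject to $\phi\ge1$ on $A$. It is monotone in $A$. By the Dirichlet principle~\cite{lp}, the minimum is attained by the probability of hitting $A$ before $R$.

We first prove an inequality that raises the order of a moment by $3/2$. We then apply it twice on each part of a suitable partition of $S$.

\paragraph{Escape probabilities use up capacity.}
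Let $z\in S\setminus A$, and let $e$ be the probability that the walk from $z$ avoids $A\cup\{z\}$ at all positive times. Let $\phi$ attain $\Capa(A\cup\{z\})$. Then $\sum_jw_{zj}(\phi(z)-\phi(j))=\pi_ze$. Using $\phi-e\one_z$ as a test function for $A$,
\begin{equation}\label{eq:cap}
\Capa(A)\le\mathcal E(\phi)-2\pi_ze^2+e^2\sum_{j\ne z}w_{zj}\le\Capa(A\cup\{z\})-\pi_ze^2 .
\end{equation}

\paragraph{Raising moments.}
Let $B\subseteq S$ satisfy $\pi\ge\theta$ on $B$ and $\Capa(B)\le\theta K$. Put $Z_B=|\gamma\cap B|$ and $Z_r=|\LE(X_0,\dots,X_r)\cap B|$. We claim that, for $a\in\{0,3/2\}$,
\begin{equation}\label{eq:raise}
\E\bigl[Z_B^{a+3/2}\bigr]\le3\sqrt K\;\E\sum_{r<T}\one\{X_r\in B\}\,Z_r^a .
\end{equation}
For a self-avoiding path $\eta$ in $S$, let $e(\eta)$ be the probability that the walk from its last vertex avoids $\eta$ at all positive times. Let $\eta_j$ be the initial segment of $\gamma$ ending at its $j$th vertex in $B$, and let $e_j=e(\eta_j)$. Avoiding $\eta_j$ implies avoiding $\eta_j\cap B$, so~\eqref{eq:cap} telescopes to $\sum_je_j^2\le K$. By H\"older's inequality,
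\[
\sum_{j=1}^{Z_B}j^{2a/3}\le\Bigl(\sum_jj^a/e_j\Bigr)^{2/3}K^{1/3}.
\]
The left-hand side equals $Z_B$ if $a=0$ and is at least $Z_B^2/2$ if $a=3/2$. In both cases, $Z_B^{a+3/2}\le3\sqrt K\sum_jj^a/e_j$.

Now, $\gamma$ begins with $\eta$ exactly when $\LE(X_0,\dots,X_r)=\eta$ for some $r$ after which the walk avoids $\eta$. Such an $r$ is unique. Therefore,
\[
\Pr[\gamma\text{ begins with }\eta]=e(\eta)\sum_r\Pr[r<T,\ \LE(X_0,\dots,X_r)=\eta].
\]
Multiplying by $|\eta\cap B|^a/e(\eta)$ and summing over the paths $\eta$ that end in $B$ and have $e(\eta)>0$ proves~\eqref{eq:raise}.

\paragraph{The partition.}
Split $S$ into at most $1+\log_2D$ classes, on each of which $\theta\le\pi<2\theta$ for some $\theta$. Fix a class $A$, and let $Q=\sum_{i\in A}\tau_i$. Let $g(i)$ be the expected time spent in $A$ by the walk from $i$. Then $1\le g(i)\le\tau_i\le D$ on $A$. Split $A$ into at most $1+\log_2D$ sets
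\[
B=\{i\in A:M\le g(i)<2M\},\qquad M\in\{1,2,4,\dots\},
\]
and fix a nonempty one.

First-step analysis gives $\sum_jw_{ij}(g(i)-g(j))=\pi_i\one\{i\in A\}$ for $i\in S$. Hence, $\mathcal E(g)=\sum_{i\in A}\pi_ig(i)\le2\theta Q$. Using $g/M$ as a test function,
\begin{equation}\label{eq:capB}
\Capa(B)\le2\theta Q/M^2,\qquad\text{and also}\qquad|B|\le Q/M .
\end{equation}
Let $V$ be the total time spent in $B$. From any starting vertex, $\E V\le2M$. The Markov property then gives $\Pr[V>4Mj]\le2^{-j}$ for every integer $j\ge1$. With $J=8M\lceil\log_2D\rceil$, it follows that $\E(V-J)^+\le2M/D^2$.

\paragraph{First application: a killed walk.}
Modify the network by joining each $i\in B$ to a root with additional conductance $\pi_i/J$, and multiply $\pi_i$ by $1+1/J$. The new walk is killed with probability $1/(J+1)$ at each visit to $B$, and otherwise moves as before. By~\eqref{eq:capB}, the new capacity of $B$ is at most
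\[
2\theta Q/M^2+2\theta|B|/J\le3\theta Q/M^2 .
\]
Let $Z'$ be the number of vertices of $B$ on the new loop-erased walk. Inequality~\eqref{eq:raise} with $a=0$ gives $\E[Z'^{3/2}]\le3\sqrt{3Q/M^2}\cdot2M=O(\sqrt Q)$.

Given the original trajectory, the new walk is killed at any specified one of its first $J$ visits to $B$ with probability at least $\frac1{J+1}\bigl(\frac J{J+1}\bigr)^J\ge\frac1{6J}$. If this happens at time $r$, then $Z'=Z_r$. So the first $J$ visits contribute $O(J\sqrt Q)$ to $\E\sum_{r<T}\one\{X_r\in B\}Z_r^{3/2}$. Later visits contribute at most $D^{3/2}\,\E(V-J)^+\le2M$. Since $Q\ge1$,
\begin{equation}\label{eq:half}
\E\sum_{r<T}\one\{X_r\in B\}\,Z_r^{3/2}=O\bigl(M\sqrt Q\log D\bigr).
\end{equation}

\paragraph{Second application.}
Apply~\eqref{eq:raise} to the original network with $a=3/2$ and $K=2Q/M^2$. By~\eqref{eq:half}, $\E[Z_B^3]=O(Q\log D)$. Write $Q_A$ for the value of $Q$ on the class $A$. Minkowski's inequality over all the sets $B$, followed by H\"older's inequality over the $O(\log D)$ classes, gives
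\[
(\E Z^3)^{1/3}\le C(\log D)^{4/3}\sum_AQ_A^{1/3}\le C(\log D)^2\Bigl(\sum_{i\in S}\tau_i\Bigr)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

\begin{proof}
We bound the failure probability by $4\delta$; replacing $\delta$ by $\delta/4$ then gives the theorem. Let $\Lambda=\log(nm/(\sigma\delta))$, and add $\Delta=\log(2nm/\delta)$ to all utilities. With probability at least $1-\delta$, all utilities are positive. The algorithm then holds the optimal assignment of the open market in every round.

For $t<m$, consider the chain forest of the open market on $H^t$. Let $Z^{(t)}$ be the number of vertices of $S$ on the path from the favorite of $h_{t+1}$. By Lemma~\ref{lem:forest}, $\ell_{t+1}\le Z^{(t)}+1$ on the event above.

Let $\Gamma=O(n^2\Lambda/\sigma)$ be the first bound in Lemma~\ref{lem:budget}, and let $\varepsilon=\delta/(4nm^2)$. Call a price vector \emph{good} if $p_i\ge\varepsilon$ and $\tau_i\le\Gamma/(\varepsilon\delta)$ for all $i\in S$. By Lemma~\ref{lem:budget}, the first condition fails for some $t<m$ with probability at most $\delta$. If the first condition holds and the second fails, then $p(S)\sum_i\tau_i>\Gamma/\delta$. By Markov's inequality, this happens for some $t<m$ with probability at most $\delta$.

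For good prices, Theorem~\ref{thm:cube} applies with $\log D=O(\Lambda)$. Given $b$, the favorite of $h_{t+1}$ is independent of the forest and lies in $S$ with probability $p(S)$. Lemmas~\ref{lem:fluid} and~\ref{lem:budget} therefore give
\[
\sum_{t<m}\E\Bigl[\bigl(Z^{(t)}\bigr)^3\one\{b\text{ is good}\}\Bigr]
\le C\Lambda^6\sum_{t<m}\E_t\Bigl[p(S)\sum_{i\in S}\tau_i\Bigr]
=O\bigl(\Lambda^7n^2/\sigma\bigr).
\]
By Markov's inequality, with probability at least $1-\delta$, every $t<m$ with good prices has $Z^{(t)}=O\bigl((\Lambda^7n^2/(\sigma\delta))^{1/3}\bigr)$. A union bound over the four failure events completes the proof.
\end{proof}

\end{document}
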